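# ON RECONSTRUCTABILITY OF GRAPH NEURAL NETWORKS IN DIMENSION LINEAR IN THE DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *On Reconstructability of Graph Neural Networks* asks how many random features a message-passing layer needs before the inner products of its outputs determine the input graph. For sum aggregation on $n$ nodes of maximum degree $D$, its main theorem gives dimension $O(D^4\log n)$. The classical Frankl–Maehara embedding gives $O(D^2\log n)$. We show that, with suitably signed aggregation weights, one layer needs only $O(D\log n)$ dimensions on every graph. Two thresholds on the inner product then recover the graph exactly. One threshold alone reports no false edge and finds all but any fixed fraction of the true edges. We also prove that the order $D\log n$ is optimal for local rotation-equivariant networks and for binary embeddings. For the one-threshold guarantee, it is optimal up to a factor $\log D$ among all real embeddings.

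## 1 INTRODUCTION

A graph neural network (GNN) turns a graph into one vector per node, and links are commonly scored by inner products of these vectors. It is therefore natural to ask which dimension allows the scores to retain the whole graph.

*On Reconstructability of Graph Neural Networks*, called the source paper below, studies this question for a weighted layer, the Graph Reconstructable Neural Network (GRNN). The inputs are Nearly Orthogonal Random Features (NORF). Its Theorem 3 and Corollary 1 give the dimension $O(\|\mathbf w\|_1^4\log n)$, where $\mathbf w$ holds a node's aggregation weights. With unit weights this is $O(D^4\log n)$. Its separate analysis of mean aggregation corresponds to $O(D^2\log n)$.

The source paper also infers a degree-free bound for normalized weights. However, its proof counts the contribution of a link as $2(1+\epsilon)$, whereas it equals $(1+\epsilon)(w_{ij}+w_{ji})$. Theorem 3 below shows that no model attains a degree-free bound. What remains is to find the correct power of $D$.

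The obstacle is common neighbors. Two unlinked nodes may share $D$ of them, so a self-weight of order $D$ is needed to make links stand out. Beating the resulting noise takes about $D^2\log n$ dimensions. We give a small fraction of the edges a negative weight, chosen so that common neighbors nearly cancel for all pairs at once. A self-weight of order $\sqrt D$ then suffices. The negatively weighted edges remain visible because their scores are unusually low.

Our contributions are the following.

- **Dimension linear in the degree.** One GRNN layer with NORF reconstructs every graph in dimension $O(D\log n)$, with the ReLU included in the analysis. For arboricity $k$, the bound is $O(k\log(eD/k)\log n)$ (Theorem 1).
- **A trade-off for a single threshold.** With $O(\log D)$ layers and dimension $O(D^2\log n/(m+1))$, one threshold reports no false edge and misses at most $m$ edges at each node (Theorem 2).
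- **Lower bounds that tolerate errors.** At a fixed high recall, every embedding needs dimension $\Omega(D\log n/\log D)$ in the worst case, with no assumption on norms or margins. Local equivariant networks need $\Omega(D\log n)$ (Theorems 3 and 4).

## 2 RELATED WORKS

Frankl & Maehara (1988) represent every graph of maximum degree $D$ by a distance threshold in dimension $O(D^2\log n)$. Snoeck et al. (2025) obtain the same order for regular graphs. For inner-product thresholds, Reiterman et al. (1989) find cubic graphs that need dimension $\Omega(\log n/\log\log n)$. The result closest to ours in form is that of Yang et al. (2024). They embed *random* $D$-regular graphs in dimension $O(D\log n)$, and prove a lower bound $\Omega(D\log n/\log D)$ for exact representations with margin of order $D^{-1/2}$. Our upper bounds cover every graph, and our lower bounds need neither exactness nor a margin.

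Other decoders permit other bounds. With two vectors per node, Chanpuriya et al. (2020) reach dimension $O(D)$, and Bangachev et al. (2026) reach near-optimal margin in dimension $O(D\log n)$. Maehara & Rödl (1990) reach dimension $2D$ with an exact orthogonality test. These constructions are not outputs of a GRNN layer on random features. For message passing on random features, Dong et al. (2023) estimate common neighbors, and Wu et al. (2024) analyze edge recovery in sparse random graphs.

Signing edges to obtain cancellation goes back to Bilu & Linial (2006) and Marcus et al. (2015). A signing of small norm yields vectors that are orthogonal exactly on non-edges, as used, for example, by Jadbabaie et al. (2026). Theorem 2 builds on this idea, with strongly biased signs supplied by Kyng et al. (2020). Theorem 1 has only one hop available and must instead control every common-neighbor sum. For this we use partial coloring (Spencer, 1985; Lovett & Meka, 2012).

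Our lower bounds use the max-norm generalization argument of Srebro & Shraibman (2005) and the moment inequality of Sidelnikov (1974). They also use a change of coordinates inspired by conformal centering (Spielman & Teng, 1996).

## 3 PRELIMINARY

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes and maximum degree at most $D$. The features $\mathbf x_i\in\mathbb R^d$ are independent. They are either all uniform on the unit sphere, which is the NORF initialization, or all Gaussian with law $\mathcal N(0,I/d)$. A GRNN layer computes

$$\mathbf z_i=(1+\epsilon_i)\mathbf x_i+\sum_{j\in N(i)}w_{ij}\mathbf x_j,\qquad \mathbf h_i=\sigma(\mathbf Q\mathbf z_i).\tag{1}$$

Here $\mathbf Q$ is a fixed orthogonal matrix. The coordinatewise map $\sigma$ is the identity or ReLU. With Gaussian features we also allow $\sigma=\operatorname{sgn}/\sqrt d$.

Our weights depend on the graph but not on the features. Thus our guarantees hold for each graph with high probability over the features. We call $\langle\mathbf h_i,\mathbf h_j\rangle$ the *score* of the pair $ij$.

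## 4 THEORETICAL ANALYSIS FRAMEWORK

The source paper defines reconstructability as recovery of the adjacency matrix. It tests this by the *ranking criterion*: every node must give each neighbor a higher score than each non-neighbor. Recovery also follows from a more flexible condition.

**Definition 1** (Separation). *A signing is a partition $E=E^+\cup E^-$. Embeddings separate it if there are $\tau_-<\tau_+$ such that the scores exceed $\tau_+$ on $E^+$, are below $\tau_-$ on $E^-$, and lie strictly between the two on all unlinked pairs.*

Separating embeddings determine $G$ exactly. When $E^-$ is empty, they also satisfy the ranking criterion.

### 4.1 IDENTITY FEATURES INITIALIZATION

Write the aggregation as $\mathbf z_i=\sum_lP_{il}\mathbf x_l$. With one-hot features, $\mathbf z_i$ is the row $P_i$.

**Definition 2** (Separating matrix). *Let $0<\gamma\le1/12$. A matrix $P$ with unit rows is $\gamma$-separating if $\rho_{ij}=\langle P_i,P_j\rangle$ satisfies*

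$$\rho_{ij}\ge6\gamma\ \text{ on }E^+,\qquad \rho_{ij}\le-6\gamma\ \text{ on }E^-,\qquad|\rho_{ij}|\le\gamma\ \text{ on unlinked pairs}.$$

Nonnegative weights force $E^-=\emptyset$. For $K_{D,D}$ with sides $A$ and $B$, this gives

$$0\le\Big\|\sum_{i\in A}P_i-\sum_{j\in B}P_j\Big\|^2\le2D-10D^2\gamma,$$

so $\gamma\le1/(5D)$. Signed weights will reach $\gamma=\Omega(D^{-1/2})$.

### 4.2 RANDOM FEATURES INITIALIZATION

A concentration argument of Johnson–Lindenstrauss type carries separation over to random features and through the activation.

**Proposition 1.** *(Proof in Appendix A.4) If $P$ is $\gamma$-separating and $d\ge C\gamma^{-2}\log n$, then the embeddings $\mathbf h_i=\sigma(\mathbf Q\sum_lP_{il}\mathbf x_l)$ separate the signing with probability at least $1-1/n$. The thresholds depend only on $\gamma$ and $\sigma$.*

## 5 SIGNED GRNN FOR RECONSTRUCTABILITY

### 5.1 BALANCED AGGREGATION WEIGHTS

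Orient the edges so that each out-neighborhood $N^+(i)$ has at most $k$ nodes, where $1\le k\le D$. One may always take $k=D$, or take $k$ to be the arboricity. Each node aggregates only from its out-neighbors.

**Proposition 2.** *(Proof in Appendix A.5) For $0<\eta\le1/2$, there are vectors $\mathbf w_i\in\mathbb R^V$, supported on $N^+(i)$ and taking values in $\{1,1-1/\eta\}$ there, such that $\mathbf w_i$ has at most $\eta|N^+(i)|$ negative entries and*

$$|\langle\mathbf w_i,\mathbf w_j\rangle|\le C\eta^{-2}\sqrt{k\log(eD/k)}\qquad\text{for all }i\ne j.$$

### 5.2 GRAPH RECONSTRUCTABLE NETWORK

**Theorem 1** (Main theorem). *(Proof in Appendix A.6) Let $0<\eta\le1/2$. There are weights $w_{ij}\in\{0,1,1-1/\eta\}$, self-weights $\epsilon_i$, and a signing with $|E^-|\le\eta|E|$ such that the layer (1) separates the signing with probability at least $1-1/n$ whenever*

$$d\ge C\eta^{-4}\,k\log(eD/k)\,\log n.$$

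*In particular, $d\ge C\eta^{-4}D\log n$ suffices for every graph. The thresholds depend only on $k,D,\eta,\sigma$. If $\sigma$ is the identity, all $\epsilon_i$ may be taken equal.*

At $\eta=1/2$ the weights are simply $0$ and $\pm1$. For small $\eta$, depth improves the dependence on $\eta$. We use layers whose self-term is the node's input feature:

$$\mathbf z_i^{(0)}=\alpha_i^{(0)}\mathbf x_i,\qquad\mathbf z_i^{(t)}=\alpha_i^{(t)}\mathbf x_i+\sum_{j\in N(i)}w^{(t)}_{ij}\mathbf z_j^{(t-1)},\qquad\mathbf h_i=\sigma(\mathbf Q\mathbf z_i^{(L)}).\tag{2}$$

**Theorem 2.** *(Proof in Appendix A.7) For each integer $0\le m<D$, there are a signing with at most $m$ negative edges at each node and a network (2) of depth $O(\log(2D))$ that separates it with probability at least $1-1/n$ whenever*

$$d\ge\frac{CD^2\log n}{m+1}.$$

The case $m=0$ recovers the Frankl–Maehara order. Taking $m=\lfloor\eta D\rfloor$ gives $O(\eta^{-1}D\log n)$.

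### 5.3 CONNECTION WITH GRAPH MINING TASKS

**Corollary 1.** *(Proof in Appendix A.8) Fix $\eta\in(0,1/2]$. With features and messages of dimension $d=O(D\log n)$, one layer achieves each of the following with probability at least $1-1/n$.*

1. *Two thresholds on the score recover $G$ exactly. The upper threshold alone has no false positives and recall at least $1-\eta$.*
2. *With the quadratic readout $\mathbf h_i=\mathbf z_i\otimes\mathbf z_i$, every linked pair scores above every unlinked pair, so the ranking criterion holds without exception.*
3. *With Gaussian features and the sign activation, $G$ is recovered exactly from $O(D\log n)$ bits per node. For $D\le\sqrt n/4$, every encoding of these graphs needs $\Omega(D\log n)$ bits per node in the worst case.*

The readout in part 2 has $d^2$ coordinates. They need not be formed, since the score equals $\langle\mathbf z_i,\mathbf z_j\rangle^2$.

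## 6 LIMITS OF RECONSTRUCTABILITY

A threshold $\tau$ *reports* the pairs of distinct nodes whose score exceeds $\tau$. Put $\eta_0=10^{-4}$, and let $D_0$ be a sufficiently large absolute constant.

**Theorem 3.** *(Proof in Appendix A.10) For $D\ge D_0$ and $n\ge D^{10}$, there is an $n$-node graph $G$ of maximum degree at most $D$ with the following property. Suppose that vectors $\mathbf h_i\in\mathbb R^d$ and a threshold report at least $(1-\eta_0)|E|$ true edges and at most $n^{3/2}$ pairs in total. Then*

$$d\ge\frac{cD\log n}{\log D}.$$

*The same bound holds for all embeddings of $G$ that satisfy the ranking criterion.*

The factor $\log D$ disappears for a broad class of networks. Call a network *$L$-local* if $\mathbf h_i\in\mathbb R^d$ is a function of the features within distance $L$ of $i$. This function may depend arbitrarily on $G$ and $i$. Call the network *equivariant* if applying one orthogonal map to all features applies that map to all outputs. Examples include (1) and (2) with $\sigma$ and $\mathbf Q$ the identity, even when the weights are attention functions of inner products of nearby features.

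**Theorem 4.** *(Proof in Appendix A.11) Let $G$ be the graph of Theorem 3, and let $L\ge1$ satisfy $D^{2L+1}\le\sqrt n$. Suppose that, with probability at least $0.9$, the output of an $L$-local equivariant network admits a threshold with no false positives and recall at least $1-\eta_0$. Then $d\ge cD\log n$.*

The value $L=1$ is always allowed. Theorems 1 and 4 therefore determine the worst-case dimension for this task and class of networks as $\Theta(D\log n)$.

## 7 CONCLUSION

Signed aggregation lowers the dimension of a reconstructing GRNN layer from $O(D^4\log n)$ to $O(D\log n)$. At this dimension, exact recovery uses a second threshold or a quadratic readout, while a single threshold misses only a prescribed fraction of the edges. We have not closed the factor $\log D$ for unrestricted real embeddings, and we do not claim that the dependence on $\eta$ or $m$ is optimal.

# A PROOFS

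## A.1 NOTATIONS

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences. Norms are Euclidean for vectors and spectral for matrices. We write $t_\pm=\max(\pm t,0)$.

## A.2 SUMMARY OF THEORETICAL RESULTS

| Model | Guarantee | Dimension |
|---|---|---|
| Source paper, unit weights | ranking criterion | $O(D^4\log n)$ |
| Frankl–Maehara | exact with one threshold | $O(D^2\log n)$ |
| One signed layer, fixed $\eta$ | exact with two thresholds; recall $1-\eta$ with one | $O(D\log n)$ |
| $O(\log D)$ signed layers | at most $m$ misses per node with one threshold | $O(D^2\log n/(m+1))$ |
| Local equivariant networks | recall $1-\eta_0$, no false positives | $\Omega(D\log n)$ |
| All embeddings | recall $1-\eta_0$, at most $n^{3/2}$ reported pairs | $\Omega(D\log n/\log D)$ |

## A.3 CITED RESULTS

Besides standard concentration, symmetrization and contraction inequalities, we use the following.

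**Partial coloring** (Lovett & Meka, Theorem 4). Let $y_0\in[-1,1]^s$, $v_j\in\mathbb R^s$, and $\lambda_j\ge0$ with $\sum_je^{-\lambda_j^2/16}\le s/16$. Then some $y\in[-1,1]^s$ has at least $s/2$ coordinates equal to $\pm1$ and satisfies $|\langle y-y_0,v_j\rangle|\le\lambda_j\|v_j\|$ for all $j$. Their statement has coordinates arbitrarily close to $\pm1$, and compactness gives this form.

**Rank-one discrepancy** (Kyng et al., Theorem 1.4). Let $\xi_e$ be independent, finitely supported real random variables of mean zero, and let $u_e$ be vectors. There are values $b_e$ in their supports with

$$\Big\|\sum_eb_eu_eu_e^\top\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^\top)^2\Big\|^{1/2}.$$

**Grothendieck's inequality.** For a real matrix $(a_{ij})$ and vectors of norm at most one, $\sum a_{ij}\langle u_i,v_j\rangle\le2\max_{x,y\in\{\pm1\}^n}\sum a_{ij}x_iy_j$.

**Sidelnikov's inequality.** If $u,u'$ are independent, identically distributed unit vectors in $\mathbb R^d$, then $\mathbb E\langle u,u'\rangle^{2r}\ge\prod_{l=0}^{r-1}\frac{2l+1}{d+2l}$.

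**Sudakov's inequality.** If $u_1,\dots,u_\ell$ have pairwise distances at least one and $g$ is standard Gaussian, then $\mathbb E\max_t\langle g,u_t\rangle\ge c\sqrt{\log\ell}$.

## A.4 PROOF OF PROPOSITION 1

By rotation invariance, assume $\mathbf Q=I$. Put $\xi=\gamma/200$.

*Gaussian features.* Each score is an average of $d$ independent, identically distributed variables with bounded subexponential norm. Its mean is $\kappa(\rho_{ij})$, where for the identity, ReLU and sign, respectively,

$$\kappa(\rho)=\rho,\qquad\kappa(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{2\pi},\qquad\kappa(\rho)=\frac2\pi\arcsin\rho$$

(see Cho & Saul, 2009). By Bernstein's inequality, all scores, including those with $i=j$, are within $\xi$ of their means, except with probability $2n^2e^{-cd\xi^2}$.

*Spherical features.* Choose independent radii $r_l$, independent of the features, such that $r_l\mathbf x_l\sim\mathcal N(0,I/d)$. Except with probability $2ne^{-cd\xi^2}$, we have $|r_l-1|\le\xi$ for all $l$. Condition on such radii. The Gaussian and spherical aggregates differ by $\mathbf e_i=\sum_lP_{il}(r_l-1)\mathbf x_l$.

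For a unit vector $v$, the variable $\langle v,\mathbf x_l\rangle$ is subgaussian with variance proxy $1/d$. Hence $\Pr[\langle v,\mathbf e_i\rangle>3\xi]\le e^{-9d/2}$. A $1/2$-net of the sphere of size at most $5^d$ gives $\Pr[\|\mathbf e_i\|>6\xi]\le e^{-2d}$.

The identity and ReLU are $1$-Lipschitz, and the Gaussian embeddings have norm at most $2$ on the event above. So corresponding scores differ by at most $24\xi+36\xi^2$.

In both cases, with probability at least $1-1/n$,

$$|\langle\mathbf h_i,\mathbf h_j\rangle-\kappa(\rho_{ij})|<\gamma/3\qquad\text{for all }i,j.\tag{3}$$

Each $\kappa$ is nondecreasing and has derivative at least $1/6$ on $[-1/2,1/2]$. Therefore $\tau_\pm=\kappa(\pm3\gamma)$ are separating thresholds. $\square$

## A.5 PROOF OF PROPOSITION 2

Put $T=1/\eta$. We fix the vectors one node at a time. For node $i$, start from $\mathbf w_i=0$ and keep its coordinates on $N^+(i)$ in $[1-T,1]$. Call a coordinate *live* if it lies in the interior of this interval.

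Suppose the live set $S$ has size $s\ge32$. For each earlier node $j$, put $s_j=|S\cap N^+(j)|$, and ignore those with $s_j=0$. Each element of $S$ has at most $D$ neighbors, so $\sum_js_j\le sD$. Also, $\|\mathbf w_j|_S\|\le T\sqrt{s_j}$.

Set $b=\log(32D/s)>1$ and $\lambda_j=4\sqrt{bs/s_j}$. Since $xe^{-bx}$ decreases for $x\ge1$,

$$\sum_je^{-\lambda_j^2/16}=\sum_je^{-bs/s_j}\le\sum_j\frac{s_j}{s}e^{-b}\le\frac s{32}.$$

Add the all-ones vector with $\lambda=0$, which contributes $1\le s/32$. Apply partial coloring to this vector and the vectors $\mathbf w_j|_S$, after mapping $[1-T,1]$ affinely onto $[-1,1]$. At least half of the live coordinates reach an endpoint, and the coordinate sum of $\mathbf w_i$ is unchanged. Each $\langle\mathbf w_i,\mathbf w_j\rangle$ changes by at most

$$\frac T2\lambda_jT\sqrt{s_j}=2T^2\sqrt{s\log(32D/s)}.$$

Repeat until fewer than $32$ coordinates are live, and set these to $1$. This last step changes each inner product by at most $32T^2$.

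In round $t\ge0$ we have $s\le k2^{-t}$, and $s\log(32D/s)$ increases on $(0,D]$. Thus, for every earlier $j$,

$$|\langle\mathbf w_i,\mathbf w_j\rangle|\le32T^2+2T^2\sum_{t\ge0}\sqrt{k2^{-t}(t+4)\log(eD/k)}\le CT^2\sqrt{k\log(eD/k)}.$$

The coordinate sum stays zero until the last step, which cannot decrease it. If $q$ entries end at $1-T$, then $|N^+(i)|-Tq\ge0$, as required. $\square$

## A.6 PROOF OF THEOREM 1

Take the weights of Proposition 2, and let $E^-$ be the edges with negative weight. Then $|E^-|\le\eta|E|$. Let $\Gamma$ be the bound in that proposition, with its constant at least one. Then $\Gamma\ge1$ and $\|\mathbf w_i\|\le\sqrt k/\eta\le\Gamma$. Put

$$a=8\Gamma,\qquad 1+\epsilon_i=a_i=\sqrt{a^2-\|\mathbf w_i\|^2}\ge7\Gamma,\qquad P_i=\frac{a_ie_i+\mathbf w_i}{a},$$

where $e_i$ is the $i$-th standard basis vector. The rows $P_i$ are unit vectors, and for $i\ne j$,

$$a^2\rho_{ij}=a_jw_{ij}+a_iw_{ji}+\langle\mathbf w_i,\mathbf w_j\rangle.$$

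For an unlinked pair, the first two terms vanish. For an edge, exactly one of them is nonzero, and its absolute value is at least $7\Gamma$. The last term is at most $\Gamma$ in absolute value.

Thus $P$ is $\gamma$-separating with $\gamma=\Gamma/a^2=1/(64\Gamma)$, and Proposition 1 applies when $d\ge C\Gamma^2\log n$. Restoring the common factor $a$ multiplies all scores by $a^2$ for the identity and ReLU, and has no effect for the sign.

If $\sigma$ is the identity, we may instead set $1+\epsilon_i=a$ for all $i$. The rows $e_i+\mathbf w_i/a$ have squared norms in $[1,65/64]$. After normalization they are still $\gamma$-separating, since $7\cdot64/65>6$. Undoing the normalization multiplies each score by a number in $[1,65/64]$. By (3), the thresholds $\pm3\gamma a^2$ then work for (1). $\square$

## A.7 PROOF OF THEOREM 2

Put $T=100D/(m+1)$. For each edge $e=ij$, let $u_e=e_i+e_j$. Let $\xi_e$ equal $1-T$ with probability $1/T$, and $1$ otherwise. It has mean zero and variance $T-1$.

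We have $(u_eu_e^\top)^2=2u_eu_e^\top$ and $\|\sum_eu_eu_e^\top\|\le2D$. Rank-one discrepancy therefore gives $b_e\in\{1,1-T\}$ such that $M=\sum_eb_eu_eu_e^\top$ satisfies $\|M\|\le8\sqrt{TD}$. Sign the edges by $b_e$.

If node $i$ meets $m_i$ negative edges, then $M_{ii}=\deg(i)-Tm_i$. Consequently,

$$m_i\le D/T+8\sqrt{D/T}=0.01(m+1)+0.8\sqrt{m+1}<m+1.$$

Let $B$ be the off-diagonal part of $M$, and put $\theta=320D/\sqrt{m+1}$. Then $\|B\|\le2\|M\|\le\theta/2$.

Let $p(x)=\sum_{t=0}^Lc_tx^t$ be the Taylor polynomial of $\sqrt{1+x}$ of degree $L=\lceil\log_2(400\theta)\rceil$. Since $|c_t|\le1$ for all Taylor coefficients, its error on $[-1/2,1/2]$ is at most $2^{-L}$. Hence

$$\|p(B/\theta)^2-I-B/\theta\|\le4\cdot2^{-L}\le\frac1{100\theta}.$$

The rows of the symmetric matrix $p(B/\theta)$ have squared norms in $[0.99,1.01]$. Normalize them to obtain $P$. Unlinked pairs have $|\rho_{ij}|\le1/(99\theta)$. On an edge $e=ij$, the number $\rho_{ij}$ has the sign of $b_e$ and absolute value at least $0.98/\theta$. So $P$ is $1/(7\theta)$-separating.

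By Horner's rule, (2) computes $p(B/\theta)$ with $\alpha_i^{(t)}=c_{L-t}$ and $w_{ij}^{(t)}=B_{ij}/\theta$. The row normalization can be absorbed into the last layer. Proposition 1 completes the proof. $\square$

## A.8 PROOF OF COROLLARY 1

Part 1 and the upper bound in part 3 are Theorem 1 with $k=D$. For the identity activation the thresholds are symmetric about zero, so squaring the scores proves part 2.

For the lower bound in part 3, take two families of $D$ blocks, all disjoint and of size $b=\lfloor n/(2D)\rfloor$. Join each block of the first family to each block of the second by an arbitrary perfect matching. This gives $(b!)^{D^2}=2^{\Omega(nD\log n)}$ graphs of maximum degree $D$, and they need distinct encodings. $\square$

## A.9 THE HARD GRAPH

From now on, $D\ge D_0$, $n\ge D^{10}$, and $R=10^{-7}\sqrt D$, which is large by the choice of $D_0$. Let $\varphi$ equal $0$ on $(-\infty,1/2]$, equal $1$ on $[1,\infty)$, and be linear in between.

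**Lemma 1.** *There is a graph with maximum degree at most $D$ and $|E|\ge nD/5$ such that all vectors $u_i$ with $\|u_i\|^2\le R$, in any dimension, satisfy*

$$\Big|\frac1{|E|}\sum_{ij\in E}\varphi(\langle u_i,u_j\rangle)-\frac1{n^2}\sum_{i,j\in V}\varphi(\langle u_i,u_j\rangle)\Big|\le2\eta_0.$$

*Proof.* Sample $M=\lfloor nD/4\rfloor$ independent uniform ordered pairs $(I_t,J_t)$. Let $Z$ be the supremum of the displayed deviation with this sample in place of $E$.

Treat the two signs of the deviation separately; both suprema are nonnegative. Apply symmetrization, contraction for the $2$-Lipschitz function $\varphi$, and Grothendieck's inequality. With independent random signs $\varepsilon_t$, this gives

$$\mathbb EZ\le\frac{16R}{M}\,\mathbb E\max_{x,y\in\{\pm1\}^n}\sum_t\varepsilon_tx_{I_t}y_{J_t}\le16R\sqrt{\frac{2n\log4}{M}}\le\frac{60R}{\sqrt D}.$$

So $Z\le\eta_0$ with probability at least $0.94$.

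Delete every sampled pair that is a loop, repeats another unordered pair, or has an endpoint occurring at least $D$ times in the other pairs. The number of such occurrences of a given endpoint is binomial with mean at most $D/2$. By Chebyshev's inequality, a given pair is deleted with probability at most $1/n+2M/n^2+4/D\le5/D$.

With probability at least $1/2$, at most $\eta_0M$ pairs are deleted. This changes the average of a $[0,1]$-valued function by at most $\eta_0$. When both events hold, the remaining pairs form the required graph. $\square$

Fix this graph. Call an edge *recovered* if it is reported, and suppose that at least $(1-\eta_0)|E|$ edges are recovered. Lemma 1 has two consequences.

**(F1)** Any $\alpha n$ nodes span at least $(\alpha^2-3\eta_0)|E|$ recovered edges. To see this, take $u_i$ to be the indicator of the set.

**(F2)** Suppose that $\|u_i\|^2\le R$ for all $i$, and that $\langle u_i,u_j\rangle\ge1$ on all recovered edges inside a set of at least $0.97n$ nodes. Then $\langle u_i,u_j\rangle>1/2$ for at least a fraction $0.97^2-5\eta_0>0.94$ of all ordered pairs.

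We also need a standard bound for spherical codes, and include its proof.

**Lemma 2.** *Suppose $N$ unit vectors in $\mathbb R^d$ have pairwise inner products at most $\delta>0$, and $N\delta^{2r+1}\ge1$ for an integer $r\ge1$. Then $d+2r\ge r/(7\delta^2)$.*

*Proof.* Put $q=2r+1$, and let $t$ be the inner product of two independently and uniformly chosen vectors. Then $\mathbb Et_+^q\le1/N+\delta^q\le2\delta^q$. Also $\mathbb Et^q\ge0$, because it is the squared norm of the mean $q$-th tensor power. Thus $\mathbb E|t|^q\le4\delta^q$. By Sidelnikov's inequality and $r!\ge(r/e)^r$,

$$\frac r{e(d+2r)}\le(\mathbb Et^{2r})^{1/r}\le(\mathbb E|t|^q)^{2/q}\le4^{2/3}\delta^2.$$

Finally, $4^{2/3}e<7$. $\square$

## A.10 PROOF OF THEOREM 3

We may assume $d+1<n^{0.4}$, since otherwise the bound is immediate. Let $\widehat G$ be the graph of reported pairs. By Turán's theorem, every set of at least $n/100$ nodes contains an independent set of $\widehat G$ of size at least $c\sqrt n\ge2n^{0.4}$.

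*Step 1: normalization.* Increasing $\tau$ slightly changes no report, so assume $\tau\ne0$. At most $d+1$ vectors in $\mathbb R^d$ can have pairwise negative inner products. The large independent set therefore forces $\tau>0$. Rescale so that $\tau=1$.

The nodes with $\|\mathbf h_i\|\le1$ span no recovered edge. By (F1), the set $S=\{i:\|\mathbf h_i\|>1\}$ has at least $0.98n$ nodes.

On $\mathbb R^{d+1}$, use the form $[(x,s),(y,t)]=\langle x,y\rangle-st$. For $i\in S$, put

$$f_i=\frac{(\mathbf h_i,1)}{\sqrt{\|\mathbf h_i\|^2-1}}.$$

Then $[f_i,f_i]=1$, and a pair in $S$ is reported exactly when $[f_i,f_j]>0$.

Let $\mathbb H$ be the sheet of $\{p:[p,p]=-1\}$ containing $p_0=(0,1)$, with its hyperbolic metric. For $p\in\mathbb H$, the form is a Euclidean inner product on the $d$-dimensional tangent space $p^\perp$. Write $f_i=y_i+s_ip$, where $s_i=s_i(p)=-[f_i,p]$ and $y_i\in p^\perp$. Then

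$$\|y_i\|^2=1+s_i^2,\qquad[f_i,f_j]=\langle y_i,y_j\rangle-s_is_j.\tag{4}$$

*Step 2: centering.* Put $s_*=(R-1)^{-1/2}$. Choose a continuous $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,s_*]$ and equals one on $[2s_*,\infty)$. Let $\psi(s)=\int_{s_*}^s\chi(t)\,dt/t$ for $s>s_*$, and $\psi(s)=0$ otherwise.

The function $\Phi(p)=\sum_{i\in S}\psi(s_i(p))$ is nonnegative and continuously differentiable. Closed balls in $\mathbb H$ are compact, so $\Phi+\operatorname{dist}(p_0,\cdot)$ attains its minimum. At a minimizer $p$, the triangle inequality gives $\|\nabla\Phi(p)\|\le1$. Fix this $p$.

Put $u_i=\chi(s_i)y_i/s_i$ if $i\in S$ and $s_i>s_*$, and $u_i=0$ for all other nodes. Since $\nabla s_i=-y_i$, we obtain

$$\Big\|\sum_iu_i\Big\|\le1,\qquad\|u_i\|^2\le1+s_*^{-2}=R.\tag{5}$$

*Step 3: more than $n/100$ nodes of $S$ have $s_i<2s_*$.* Suppose not. Then $U=\{i\in S:s_i\ge2s_*\}$ has at least $0.97n$ nodes. By (4), $\langle u_i,u_j\rangle>1$ on recovered edges inside $U$.

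Let $K=\langle u_i,u_j\rangle$ for a uniform ordered pair of nodes. By (F2), $\Pr[K>1/2]\ge0.94$. By (4), $K\le1$ unless $i=j$ or the pair is reported. Hence

$$\mathbb EK_+^3\le1+3n^{-1/2}R^3\le2.$$

Since $\mathbb EK^3=\|\mathbb Eu_i^{\otimes3}\|^2\ge0$, we also have $\mathbb EK_-^3\le2$. Hölder's inequality now gives

$$\mathbb EK\ge0.47-2^{1/3}(0.06)^{2/3}>0.2.$$

But (5) gives $\mathbb EK\le n^{-2}$, a contradiction.

*Step 4: a spherical code.* Among the nodes of Step 3, choose an independent set $I$ of $\widehat G$ of size at least $2n^{0.4}$. We claim that the vectors $f_i$ with $i\in I$ and $s_i<0$ are linearly independent.

A dependence would give $z=\sum_{i\in A}\alpha_if_i=\sum_{j\in B}\beta_jf_j$, with positive coefficients, disjoint sets $A,B$, and $A\ne\emptyset$. Pairing the two expressions gives $[z,z]\le0$. Moreover, $[z,p]>0>[z,p_0]$. So $z$ is orthogonal to a positive combination of $p$ and $p_0$, which is a multiple of some $p'\in\mathbb H$. The form is positive definite on $p'^\perp$, so $z=0$. This contradicts $[z,p]>0$.

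Thus at most $d+1$ nodes of $I$ have $s_i<0$, and at least $n^{0.4}$ have $0\le s_i<2s_*$. By (4), their unit vectors $y_i/\|y_i\|$ have pairwise inner products at most $\delta=4/(R-1)$. Here $D^{-1/2}\le\delta\le CD^{-1/2}$.

Take $r=\lfloor\log n/(4\log D)\rfloor\ge2$. Then $\delta^{-(2r+1)}\le n^{0.4}$, and Lemma 2 gives

$$d\ge r\Big(\frac1{7\delta^2}-2\Big)\ge\frac{cD\log n}{\log D}.$$

*Step 5: the ranking criterion.* Suppose instead that the embeddings satisfy this criterion. For each non-isolated node, let $t_i=\min_{j\in N(i)}\langle\mathbf h_i,\mathbf h_j\rangle$. Among such nodes, edges score at least $\max(t_i,t_j)$, and unlinked pairs score below $\min(t_i,t_j)$.

An independent set of $G$ whose nodes have $t_i\le0$ has pairwise negative scores, so its size is at most $d+1$. There are therefore at most $(d+1)(D+1)$ such nodes, and they meet fewer than $\eta_0|E|$ edges.

Give these nodes and the isolated nodes the zero vector. Replace every other $\mathbf h_i$ by $\mathbf h_i/\sqrt{t_i}$. All remaining edges now score at least one, and all unlinked pairs score below one. A threshold just below one satisfies the first hypothesis of the theorem. $\square$

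## A.11 PROOF OF THEOREM 4

Suppose $d\le c_0D\log n$ for a sufficiently small absolute constant $c_0$. The $o(1)$ terms below are small because $n\ge D_0^{10}$.

Each ball of radius $2L$ has at most $\sqrt n$ nodes. Greedy coloring therefore partitions $V$ into at most $\sqrt n$ classes whose members are at pairwise distance greater than $2L$. Within a class, the nodes are unlinked and their embeddings are independent. By equivariance, each embedding has an orthogonally invariant law.

*Event A: fewer than $0.8n^2$ ordered pairs have a positive score.* Pairs at distance greater than $2L$ have symmetrically distributed scores. The expected fraction of positive scores is thus at most $1/2+n^{-1/2}$. Markov's inequality gives $\Pr[A]\ge1/3$.

*Event B: no class of size $N\ge\sqrt n/200$ contains $N/200$ or more nonzero embeddings with pairwise cosines at most $1/R$.* Put $\ell=\lfloor n^{1/5}\rfloor$. Fix $\ell$ nodes of such a class and condition on their embeddings. Suppose these are nonzero, and their directions $u_1,\dots,u_\ell$ have pairwise inner products at most $1/R\le1/2$.

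For a standard Gaussian $g$, Sudakov's inequality and Gaussian concentration give $\max_t\langle g,u_t\rangle\ge c\sqrt{\log n}$ with probability $1-o(1)$. Also, $\|g\|\le100\sqrt d$ with probability at least $1-10^{-4}$. For small $c_0$, these two bounds imply $\max_t\langle g/\|g\|,u_t\rangle>1/R$.

Consequently, each other embedding in the class is nonzero and has cosine at most $1/R$ with every $u_t$ with probability at most $10^{-3}$, independently of the others. By Hoeffding's inequality, the probability that at least $N/200-\ell\ge N/400$ of them do so is at most $e^{-cN}$. A union bound over at most $n^\ell$ choices of the $\ell$ nodes gives $\Pr[B]=1-o(1)$.

With positive probability, $A$ and $B$ both hold and a successful threshold exists. Fix such an outcome. As in Step 1 of Appendix A.10, rescale so that the threshold is one.

If at least $0.99n$ nodes had $\|\mathbf h_i\|^2\le R$, we could apply (F2) to their embeddings, with zero vectors elsewhere. This would contradict $A$. So more than $n/100$ nodes are *long*, meaning $\|\mathbf h_i\|^2>R$.

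Classes smaller than $\sqrt n/200$ contain at most $n/200$ nodes in total. Classes in which less than a fraction $1/200$ is long contain at most $n/200$ long nodes. Hence some class of size $N\ge\sqrt n/200$ has at least $N/200$ long nodes. They are pairwise unlinked and there are no false positives, so their scores are at most one. Their cosines are then at most $1/R$, which contradicts $B$. $\square$
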